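\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Betti numbers of loss surfaces without Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri bounded the sum of the Betti numbers of the sublevel sets of the loss of a sigmoidal network in terms of its depth $L$, its width $h$ and the number $m$ of samples. Their proof computes the Pfaffian format of each loss by Backpropagation and then applies Zell's theorem on semi-Pfaffian sets. We give a short proof that needs neither step. We write the forward pass as a system of equations of degree two and count the critical points of a single function, which treats all the architectures and both losses at once. One estimate in their theorem, the bound $O(h)^{O(h)}$ for shallow networks, does not follow from the original argument. We prove it too, in the stronger form $2^{O(h)}$, by reducing it to a statement about one neuron.
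\end{abstract}

\section{Introduction}\label{sec:intro}

Training a neural network means minimizing a non-convex function, and a good deal of theory has been devoted to the shape of that function. One way to quantify the shape of a loss $\mathcal L$ is to count the components and the holes of its sublevel sets $S=\{\theta:\mathcal L(\theta)\le c\}$, that is, to estimate the sum $B(S)$ of their Betti numbers.

This point of view was taken by Bucarelli et al.~\cite{BDBSS}. Their main theorem \cite[Theorem 4.5]{BDBSS}\footnote{All references to \cite{BDBSS} are to the arXiv version of January 2024.} concerns networks with $L$ layers, hidden width $h$ and sigmoid or $\tanh$ activations, trained on $m$ samples with the Mean Squared Error (MSE) or the Binary Cross-Entropy (BCE). It asserts the bounds on $B(S)$ in the third column below. In each row one quantity grows and the others are fixed.

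\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Network & Growing quantity & Stated in \cite{BDBSS} & Proved here\\
\hline
deep ($L\ge3$) & samples $m$ & $\kappa_1^{O(m^2)}$, $\kappa_1>2$ & $2^{O(m^2)}$\\
deep & width $h$ & $O(h^2)^{O(h^2)}$ & $2^{O(h^2)}$\\
deep & depth $L$ & $2^{O(L^2)}O(L^2)^{O(L)}$ & $2^{O(L^2)}$\\
shallow ($L=2$) & samples $m$ & $\kappa_2^{O(m^2)}$, $\kappa_2>2$ & $2^{O(m^2)}$\\
shallow & width $h$ & $O(h)^{O(h)}$ & $2^{O(h)}$\\
\hline
\end{tabular}
\end{center}

The proof in \cite{BDBSS} differentiates the loss through all the layers and tracks the degrees that arise, separately for each loss and each kind of output. The resulting Pfaffian formats are inserted into Zell's bound \cite{Zell99,Zell03}, and the outcomes are simplified case by case. This yields the first four rows, but not the fifth. For $L=2$, the estimates in \cite[Appendix A.5]{BDBSS} contain a factor of at least $2^{mh(mh-1)/2}$, which grows faster than $O(h)^{O(h)}$. Two questions therefore arise.

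\begin{enumerate}
\item \textit{Can the bounds be obtained without differentiating through the network?}
\item \textit{Is the bound stated for wide shallow networks true?}
\end{enumerate}

\subsubsection*{Our contribution}

We answer both questions in the affirmative.

\begin{itemize}
\item The first four rows follow from one inequality (Theorem~\ref{th:general}). The values of the neurons are taken as unknowns, so no functions are composed and no degree grows with the depth. Zell's theorem is not used. We need only two of the tools on which it rests, Khovanskii's count of nondegenerate solutions and the Morse inequality.
\item The fifth row follows from the bound $B(S)\le\kappa^h$, valid for arbitrary real data (Theorem~\ref{th:shallow}). We eliminate the output weights, after which the hidden neurons can be examined one at a time. This part uses one standard tool that \cite{BDBSS} does not, namely cell decomposition.
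\end{itemize}

Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Section~\ref{sec:prelim} fixes the notation and states the results we quote. The theorems are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Khovanskii's theory \cite{Kho} and the tameness of the real exponential field \cite{Wil96} were brought to sigmoidal networks in \cite{MS,KM}, in order to bound the VC dimension. In \cite{BS}, and more recently in \cite{Gha}, Pfaffian methods bound the Betti numbers of decision regions in the input space. The work closest to ours is \cite{BDBSS}, which carries this method over to the parameter space. In \cite{LL}, Khovanskii's factor $2^{h(h-1)/2}$ is removed from tube estimates for the decision boundaries of shallow networks, by a substitution that requires rational first-layer weights. Our way around the analogous factor needs no rationality assumption. Spurious valleys and the connectedness of sublevel sets of wide networks are studied in \cite{VBB,Ngu}, which also exploit the linearity of the last layer.

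The devices in our proofs are classical. Ben-Or \cite{BenOr} introduced one unknown for each step of a computation in order to obtain equations of degree two. Bounding the Betti numbers of a zero set by applying Morse theory to a perturbed sum of squares goes back to Milnor \cite{Mil64}, and was adapted to Pfaffian functions in \cite{Kho,Zell99}; Lemma~\ref{lem:morse} is a short version of this argument. The incidence set in the proof of Theorem~\ref{th:shallow} is modelled on the one used by Agrachev for quadratic maps (see \cite{AL}) and on the kernel of the Fourier--Sato transform \cite[\S3.7]{KS}. Obtaining uniform constants from one fixed definable family is a standard idea in o-minimal geometry; see, for example, \cite{Basu}. What we add is the use of these devices for loss surfaces. We know of no earlier proof of the fifth row.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Feedforward neural networks ---}
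A network has $n_0$ inputs, $L-1\ge1$ hidden layers and one output neuron. Every neuron applies its activation function to an affine combination of the values of the previous layer. The hidden activation $\sigma$ is the sigmoid $1/(1+e^{-a})$ or $\tanh a$. The output activation $g$ is one of these two or the identity. The weights and biases form a vector $\theta\in\R^{\tilde n}$, and $f_\theta$ is the function computed by the network. We write $\nu$ for the number of neurons, inputs excluded.

\paragraph{Loss functions ---}
For samples $(x_i,y_i)\in\R^{n_0}\times\R$, $1\le i\le m$, the loss $\mathcal L(\theta)$ is either
\[
\frac1m\sum_{i=1}^m\bigl(y_i-f_\theta(x_i)\bigr)^2
\quad\text{(MSE)}
\qquad\text{or}\qquad
-\sum_{i=1}^m\Bigl(y_i\log f_\theta(x_i)+(1-y_i)\log\bigl(1-f_\theta(x_i)\bigr)\Bigr)
\quad\text{(BCE)}.
\]
The BCE is defined where $0<f_\theta(x_i)<1$ for all $i$, which is everywhere if $g$ is the sigmoid. Given $c\in\R$, we let $S$ be the set of all $\theta$ at which $\mathcal L$ is defined and at most $c$. It may be unbounded and singular.

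\paragraph{Exponential polynomials ---}
Fix linear forms $\ell_1,\dots,\ell_k$ on $\R^N$. An \emph{exponential polynomial} of degree at most $d$ is a polynomial of degree at most $d$ in $\xi_1,\dots,\xi_N,e^{\ell_1(\xi)},\dots,e^{\ell_k(\xi)}$. Its partial derivatives are again of this kind, with the same $d$ and the same exponentials.

\begin{theorem}[Khovanskii {\cite[\S3.12, Corollary 5]{Kho}}; see {\cite[Theorem 1.1]{LN}} for a direct proof]\label{th:kho}
Let $d\ge1$. Any $N$ exponential polynomials on $\R^N$, of degree at most $d$ and with the same $k$ exponentials, have at most $2^{k(k-1)/2}d^N(dN+1)^k$ common zeros at which their Jacobian matrix is invertible.
\end{theorem}

\paragraph{Betti Numbers ---}
We put $B(X)=\sum_q\dim H_q(X;\mathbb Q)$, with singular homology, and use three facts.
\begin{itemize}
\item[(B1)] If, for every compact $T\subseteq X$, the inclusion $T\to X$ factors through some space $P$ with $B(P)\le M$, then $B(X)\le M$. Indeed, finitely many homology classes are always carried by one compact set.
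\item[(B2)] If a smooth proper function $\varphi:\R^N\to[0,\infty)$ has at most $M$ critical points, all nondegenerate, then $B(\{\varphi\le\rho\})\le M$ for every regular value $\rho$ (the Morse inequality \cite[\S\S3, 5]{Mil63}).
\item[(B3)] The zero set of a real analytic function on $\R^N$ is triangulable \cite{Loj}, and hence is a retract of an open neighbourhood \cite[Appendix E]{Bre93}.
\end{itemize}

The rest of this section is needed only for Theorem~\ref{th:shallow}. For a locally compact set $X\subseteq\R^N$, let $B_c(X)$ be the total dimension of its rational sheaf cohomology with compact supports $H_c^*(X)$. It equals $B(X)$ if $X$ is compact and triangulable, and it has the following properties \cite[Chapter II]{Bre97}.
\begin{itemize}
\item[(C1)] If $A$ is closed in $X$, then $B_c(X)\le B_c(A)+B_c(X\setminus A)$, with equality if $B_c(X\setminus A)=0$ (by the long exact sequence).
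\item[(C2)] $B_c(X\times\R)=B_c(X)$ and $B_c(X\times[0,\infty))=0$.
\item[(C3)] If $X\to Y$ is a proper continuous surjection with convex fibres, then $B_c(X)=B_c(Y)$ (Vietoris--Begle).
\end{itemize}

\paragraph{Cell decompositions ---}
A subset of $\R^N$ is \emph{definable} if it is described by a first-order formula over the reals that uses real constants, $+$, $\cdot$, $<$ and $\exp$.

\begin{definition}
The \emph{decomposition} of $\R^0$ has a single cell. A decomposition of $\R^{N+1}$ is obtained from one of $\R^N$ as follows. On each cell $D$, choose finitely many continuous functions $\zeta_1<\dots<\zeta_r$, with $r\ge0$, and cut $D\times\R$ into their $r$ graphs and the $r+1$ open bands that remain. These graphs and bands are the new cells.
\end{definition}

Every cell is homeomorphic to a Euclidean space, so it has $B_c=1$ by (C2).

\begin{theorem}[Wilkie \cite{Wil96}, with {\cite[Chapters 3 and 8]{vdD}}]\label{th:cells}
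Given finitely many definable subsets of $\R^N$, there is a decomposition of $\R^N$ in which each of them is a union of cells. Compact definable sets are triangulable.
\end{theorem}

\section{Main Results}\label{sec:main}

The following statements hold for both losses, for all the activations above, for all real data and for every level $c$.

\begin{theorem}[Any depth]\label{th:general}
For a network with $\tilde n$ parameters and $\nu$ neurons,
\[
B(S)\le 2^{O(\tilde n+m^2\nu^2)},
\]
where the implied constant is absolute.
\end{theorem}

\begin{theorem}[One hidden layer]\label{th:shallow}
There is a constant $\kappa=\kappa(m,n_0)$ such that $B(S)\le\kappa^h$ for every network with a single hidden layer of width $h$.
\end{theorem}

Suppose that all hidden layers have width $h$. Then $\nu\le hL$ and $\tilde n\le n_0h+\nu^2$, and we obtain the following.

\begin{corollary}\label{cor:main}
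If all hidden layers have width $h$, then $B(S)\le 2^{O(n_0h+m^2h^2L^2)}$, and $B(S)\le\kappa^h$ when $L=2$. In particular, the five bounds in the last column of the table in Section~\ref{sec:intro} hold, and with them all of \cite[Theorem 4.5]{BDBSS}.
\end{corollary}

\subsection{Regularization terms, residual connections and other activations}

\begin{remark}
Theorem~\ref{th:general} remains true with an $\ell_2$ penalty and with residual connections. The penalty adds a quadratic term to equation \eqref{eq:slack} below. A residual connection replaces $z_{ir}$ in \eqref{eq:affine} by a sum of such terms from earlier layers. Neither changes the bound on the degrees or the number of unknowns.
\end{remark}

\begin{remark}
Both theorems extend to any fixed $\sigma$ and $g$ that are Pfaffian on $\R$, with constants depending on these functions. For Theorem~\ref{th:general}, replace \eqref{eq:act} by $z=\sigma(a)$ or $z=g(a)$. Each $a$ is a coordinate, so the chains of the activations are simply listed side by side, with total length $O(m\nu)$ and bounded degrees. The Pfaffian form of Theorem~\ref{th:kho} \cite[Theorem 1.1]{LN} then gives the same estimate. For Theorem~\ref{th:shallow}, it is enough that Theorem~\ref{th:cells} still holds when formulas may contain $\sigma$ and $g$ \cite{Wil99}.
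\end{remark}

\section{Conclusions}\label{sec:concl}

Once the values of the neurons are treated as unknowns, bounding the topology of a loss surface comes down to counting unknowns and exponentials. For a single hidden layer, the linearity of the output weights lowers the bound to one that is exponential in the width. Together these arguments prove the main theorem of \cite{BDBSS} in full and sharpen both of its estimates in the width.

Our proof gives no explicit value for $\kappa(m,n_0)$. Moreover, all these results are upper bounds, so they do not show that deep networks have more complicated landscapes than shallow ones. We do not know whether $B(S)\le2^{O(h)}$ at every fixed depth.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{th:general}}

\begin{lemma}\label{lem:morse}
Let $V\subseteq\R^N$ be the common zero set of finitely many exponential polynomials of degree at most $2$ with the same $k$ exponentials. Then
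\[
B(V)\le M:=2^{k(k-1)/2}\,4^N(4N+1)^k .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the sum of their squares, so that $V=\{Q=0\}$. By (B3), there is a retraction $U\to V$ of an open neighbourhood $U$. Let $T\subseteq V$ be compact, and choose $R>0$ with $|\xi|\le R$ on $T$. Since $Q$ is positive on the compact set $\{|\xi|\le R+2\}\setminus U$, there is $t>0$ such that $tQ>(R+1)^2$ on that set.

By Sard's theorem, the map $\xi\mapsto t\nabla Q(\xi)+2\xi$ has a regular value $2\eta$ with $|\eta|<1$. Then all critical points of the proper function
\[
\varphi(\xi)=tQ(\xi)+|\xi-\eta|^2
\]
are nondegenerate. The components of $\nabla\varphi$ have degree at most $4$, so there are at most $M$ critical points, by Theorem~\ref{th:kho}.

Choose a regular value $\rho$ of $\varphi$ with $(R+|\eta|)^2<\rho<(R+1)^2$, and put $P=\{\varphi\le\rho\}$. Then $B(P)\le M$ by (B2), and $T\subseteq P$. On $P$ we have $|\xi|<R+2$ and $tQ<(R+1)^2$, so $P\subseteq U$. Thus the inclusion of $T$ in $V$ factors as $T\subseteq P\subseteq U\to V$, and (B1) gives the claim.
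\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
In addition to $\theta$, introduce unknowns $a_{ij}$ and $z_{ij}$ for each sample $i$ and each neuron $j$. Impose
\begin{equation}\label{eq:affine}
a_{ij}=b_j+\sum_r w_{jr}z_{ir},
\end{equation}
where $b_j$ and $w_{jr}$ are the bias and the weights of neuron $j$, and $r$ runs over the previous layer. If $r$ is an input, $z_{ir}$ stands for the corresponding coordinate of $x_i$. According as the activation of $j$ is the sigmoid, $\tanh$ or the identity, impose on $(a,z)=(a_{ij},z_{ij})$ the equation
\begin{equation}\label{eq:act}
z(1+e^{-a})=1,\qquad z(1+e^{-2a})=1-e^{-2a},\qquad\text{or}\qquad z=a.
\end{equation}
Let $o$ be the output neuron. For the MSE, put $\Lambda=\frac1m\sum_i(y_i-z_{io})^2$. For the BCE, add unknowns $p_i,q_i$ with equations $e^{p_i}=z_{io}$ and $e^{q_i}=1-z_{io}$, and put $\Lambda=-\sum_i\bigl(y_ip_i+(1-y_i)q_i\bigr)$. Finally, add an unknown $s$ with
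\begin{equation}\label{eq:slack}
\Lambda+s^2=c.
\end{equation}

Let $V$ be the solution set. On $V$, the equations force $z_{io}=f_\theta(x_i)$ and $\Lambda=\mathcal L(\theta)$, so projection to $\theta$ maps $V$ into $S$. This projection has a continuous section over $S$: run the network on the samples, take logarithms in the BCE case, and set $s=\sqrt{c-\mathcal L(\theta)}$. Hence $B(S)\le B(V)$.

All the equations have degree at most $2$. They involve at most $k=m(\nu+2)$ exponentials and $N\le\tilde n+2k$ unknowns. By Lemma~\ref{lem:morse},
\[
B(S)\le 2^{\,k^2/2+2N+k\log_2(4N+1)}.
\]
Since $2k\log_2(4N+1)\le k^2+\log_2^2(4N+1)$, the exponent is $O(N+k^2)=O(\tilde n+m^2\nu^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:shallow}}

\begin{lemma}\label{lem:cells}
If a closed set $Y\subseteq\R^N$ is a union of $M$ cells of a decomposition, then $B_c(Y)\le M$.
\end{lemma}

\begin{proof}
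The cells of a decomposition can be listed so that every initial segment has closed union. Indeed, from such a list for $\R^{N-1}$ we get one for $\R^N$ by replacing each cell $D$ with the graphs over $D$, followed by the bands over $D$. Now add the cells of $Y$ one at a time in this order. Every partial union is closed, so by (C1) each cell raises $B_c$ by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shallow}]
Write $\theta=(v,w_1,\dots,w_h)$. Here $v=(v_0,\dots,v_h)$ holds the bias and weights of the output neuron, and $w_j\in\R^{n_0+1}$ holds those of the $j$-th hidden neuron. Put $\psi(w)=\bigl(\sigma(\ip{w}{(1,x_i)})\bigr)_{i=1}^m$ and $\mathbf 1=(1,\dots,1)\in\R^m$. The arguments of $g$ on the $m$ samples form the vector
\[
F(\theta)=v_0\mathbf 1+\sum_{j=1}^h v_j\psi(w_j)\in\R^m .
\]
So $S=F^{-1}(C)$, where $C$ is the set of $u\in\R^m$ for which the outputs $g(u_1),\dots,g(u_m)$ have loss at most $c$.

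Let $R>0$. For the MSE put $C_R=C$, and for the BCE let $C_R$ consist of the $u\in C$ with $1/R\le g(u_i)\le1-1/R$ for all $i$. In both cases $C_R$ is closed. Put
\[
\Theta_R=\{\theta:\|v\|_1\le R,\ |w_j|\le R\text{ for all }j\},\qquad S_R=\Theta_R\cap F^{-1}(C_R).
\]
The sets $S_R\subseteq S$ are compact and definable, and every compact subset of $S$ lies in one of them. By (B1), it is enough to show that $B(S_R)=B_c(S_R)\le\kappa^h$ with $\kappa$ depending only on $m$ and $n_0$. We do so by computing $B_c$ of the closed set
\[
Z=\bigl\{(\theta,u,\lambda)\in\Theta_R\times C_R\times\R^m:\ \ip{\lambda}{F(\theta)-u}\ge0\bigr\}
\]
in two ways.

\medskip\noindent\emph{Eliminating $\lambda$.}
Put $\delta=F(\theta)-u$. The closed part of $Z$ where $\delta=0$ is homeomorphic to $S_R\times\R^m$. On the rest of $Z$, write $\lambda=\lambda'+t\delta$ with $\lambda'\perp\delta$. The defining inequality becomes $t\ge0$, so this part is homeomorphic to $\{(\theta,u,\lambda'):\delta\ne0,\ \lambda'\perp\delta\}\times[0,\infty)$. By (C1) and (C2), $B_c(Z)=B_c(S_R)$.

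\medskip\noindent\emph{Eliminating $v$.}
Let $Y$ be the image of $Z$ under the projection that forgets $v$. This projection is proper on $Z$, so $Y$ is closed. Each fibre is the part of an $\ell_1$ ball cut out by one linear inequality, so it is convex. By (C3), $B_c(Z)=B_c(Y)$.

The maximum of $\ip{\lambda}{F(\theta)}$ over $\|v\|_1\le R$ is $R$ times the largest of the numbers $|\ip{\lambda}{\mathbf 1}|$ and $|\ip{\lambda}{\psi(w_j)}|$, $1\le j\le h$. Hence $(u,\lambda,w_1,\dots,w_h)$ belongs to $Y$ if and only if all the points $(u,\lambda,w_j)$ lie in $A$ and at least one of them lies in $A'$, where
\begin{align*}
A&=\bigl\{(u,\lambda,w):u\in C_R,\ |w|\le R\bigr\},\\
A'&=\bigl\{(u,\lambda,w):\ip{\lambda}{u}\le R\max\bigl(|\ip{\lambda}{\mathbf 1}|,\,|\ip{\lambda}{\psi(w)}|\bigr)\bigr\}.
\end{align*}
These two sets concern a single neuron and do not depend on $h$.

\medskip\noindent\emph{Counting cells.}
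Regard $R$, $c$ and the data as further coordinates, placed first. Then $A$ and $A'$ become definable sets that depend only on $m$, $n_0$ and the finitely many choices of activations and loss. Theorem~\ref{th:cells} gives a decomposition, with at most $\kappa=\kappa(m,n_0)$ cells, in which both are unions of cells. When $R$, $c$ and the data are fixed, the nonempty slices of these cells form a decomposition $\mathcal D$ of the $(u,\lambda,w)$-space with the same two properties.

For $D_1,\dots,D_h\in\mathcal D$, consider the set
\[
\bigl\{(u,\lambda,w_1,\dots,w_h):(u,\lambda,w_j)\in D_j\text{ for all }j\bigr\}.
\]
The nonempty sets of this form are the cells of a decomposition: first cut the coordinates $(u,\lambda)$ as $\mathcal D$ does, and then cut the coordinates of $w_1,\dots,w_h$ in turn, by the functions with which $\mathcal D$ cuts those of $w$. This decomposition has at most $\kappa^h$ cells, and $Y$ is a union of some of them. By Lemma~\ref{lem:cells},
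\[
B_c(S_R)=B_c(Z)=B_c(Y)\le\kappa^h. \qedhere
\]
\end{proof}

\end{document}
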